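# Learning from Group Comparisons under Arbitrary Matchmaking: Linearization Is Nearly Optimal for Efficient Learners, Assuming Sparse LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent factor model of rank $k$ describes the order-$d$ interactions among $n$ players with $O(nk)$ parameters instead of $n^d$. With unlimited computation, $O(nk)$ games suffice to learn it. We ask whether a polynomial-time learner can obtain this saving when the distribution of games is arbitrary.

The answer is no, assuming that sparse LWE with all-ones coefficients and inverse-polynomial noise is hard up to its conjectured sample threshold. For every $d\ge2$ and $\epsilon>0$, there is a constant team size at which models of rank $n^\epsilon$ cannot be predicted efficiently with accuracy $0.51$ from $n^{d-\epsilon}$ noise-free wins and losses. The same holds with rank and team size $O(\log n)$. Linear programming ignores the rank and uses $O(n^d)$ games, so the exponent is tight.

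For two-player teams and rank $O(\log n)$, we derive a polynomially superlinear lower bound from low-noise sparse LPN. For rank two and a simple matchmaker that arranges close games, we prove an unconditional lower bound of nearly $n^{5/3}$ games against tests of polylogarithmic degree.

## 1 Introduction

Online games record a great many matches between teams, and the strength of a team depends on how well its members work together. A model with one parameter for every pair of players has about $n^2$ parameters, and a model of order-$d$ interactions has about $n^d$. Most pairs of players never meet, so some structure is needed. Li, Cheng, Fujii, Hsieh and Hsieh [20] proposed giving each player a short latent vector. They bounded the sample complexity of this model through the nuclear norm of its interaction matrix.

A norm bound is a stronger requirement than low rank, and matchmaking is where the two differ. Team scores may range very widely while every game that is actually played is close. The norm is then large compared with the score differences that have to be predicted. An inefficient learner is unaffected by this. We ask whether an efficient learner can also benefit from low rank alone.

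Our contributions are as follows.

- **A tight exponent for every order.** Under a sparse LWE assumption, efficient learners need more than $n^{d-\epsilon}$ games (Theorem 1). This holds at constant team size and rank $n^\epsilon$, and also at logarithmic team size and rank. The outcomes can be noise-free and the distribution of games can be known. Treating every interaction as a free parameter, which we call linearization, therefore has the best possible exponent.
- **A lower bound for doubles.** Under low-noise sparse LPN, $n\cdot\mathrm{poly}(k,\log n)$ games do not suffice for efficient learners, even for two-versus-two games with exact score differences (Theorem 2).
- **A natural hard example.** The schedules in these two theorems are engineered. We also give a rank-two Bradley–Terry model with a simple matchmaker, whose records low-degree tests cannot tell apart from random games decided by coin flips (Theorem 3).

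## 2 Problem Setting

There are $n$ players. Player $a$ has an individual score $w_a\in\mathbb R$ and a latent vector $v_a\in\mathbb R^k$. For a fixed order $d\ge2$, the score of a team $I$ is

$$
s(I)=\sum_{a\in I}w_a+\sum_{S\subseteq I,\ |S|=d}\ \sum_{f=1}^k\ \prod_{a\in S}v_{af}. \tag{1}
$$

For $d=2$ this is the factorization model of [20], after rescaling and moving the diagonal terms into $w$. All our hard models have $w=0$.

A game is a pair $(I^+,I^-)$ of disjoint teams of size $L$. Its score difference is $z=s(I^+)-s(I^-)$. An *instance* consists of a model and a distribution $\mathcal D$ on games with $z\ne0$. As usual in distribution-free learning, $\mathcal D$ may depend on the model.

**Outcomes.** The observed outcome is drawn from a distribution $Q_z$, where $Q_1$ and $Q_{-1}$ can be sampled efficiently. We call the rule *stable* if $d_{\rm TV}(Q_z,Q_\mu)=O(|z-\mu|)$ for $\mu=\pm1$. Stable rules include:

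- the noise-free outcome $\operatorname{sgn}z$;
- this outcome flipped with a fixed probability;
- the Bradley–Terry outcome;
- the score difference rounded to a fixed number of decimals.

**Learners.** A learner receives $T$ independent games from $\mathcal D$ with their outcomes, and predicts $\operatorname{sgn}z$ for one more independent game. It need not output a model of the form (1). It is *efficient* if training and prediction take randomized polynomial time. It *succeeds* on a family of instances if, for all large $n$, its prediction is correct with probability at least $0.51$ on every instance in the family.

## 3 Related Work

**Learning from group comparisons.** Classical methods add up individual scores [14, 15]. Model (1) is a factorization machine [8, 22] applied to each team. The generalization bounds of [20] grow polynomially with the nuclear norm. Likewise, if $d=2$, $L$ is fixed, and $|w_a|,\|v_a\|^2\le W$, then max-norm regularization reaches any constant excess Lipschitz loss from $O(nW^2)$ games [24]. Our results concern large $W$.

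**Computational sample complexity.** Gaps between efficient and inefficient sample sizes are known for specially constructed classes [7, 11, 23], and for sparse halfspaces with adversarial labels [10]. For noisy low-rank tensors of order $d$, the known barrier from random XOR is $n^{d/2}$ samples [6]. At $d=2$ this barrier says nothing beyond parameter counting. For dense inputs, moment matching gives lower bounds in restricted models of computation [12].

Theorem 1 doubles the exponent of the tensor barrier. It applies to all efficient learners, with noise-free labels and binary inputs of constant sparsity.

**Other related work.** We use four known ideas.

- Viewing examples as ciphertexts goes back to Kearns and Valiant [18].
- Hybrid arguments tolerate key-dependent messages when the dependence is acyclic; see [1].
- Bangachev, Bresler, Tiegel and Vaikuntanathan [5] turn sparse LWE into noisy completion of a low-rank tensor.
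- Jain, Lin and Sahai [17] repair sparse errors with low-rank matrices.

Our new ingredient is a chain of hidden corrections, which splits an equation in $2d$ unknowns between two teams and still determines the winner.

## 4 Hiding Higher Order Information

### 4.1 Sparse Noisy Equations

Let $G$ be a finite abelian group and $\chi$ an efficiently samplable distribution on $G$. Both may depend on a size parameter $N$. For a key $\theta\in G^{2d\times N}$ and an index $i\in[N]^{2d}$, write

$$\theta(i)=\sum_{j=1}^{2d}\theta_{j,i_j}.$$

A *planted sample* is $(i,\theta(i)+e)$, with $i$ uniform and $e\sim\chi$. All samples share one uniform key. A *null sample* is uniform on $[N]^{2d}\times G$.

The problem is *hard with $m_0$ samples* if no randomized polynomial-time algorithm distinguishes $m_0$ planted samples from $m_0$ null samples with advantage $1/2$ for all large $N$. The version with uniformly random supports reduces to this one: split the variables into $2d$ blocks, and keep the constant fraction of equations that meet every block.

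**Assumption 1 (Sparse LWE).** For all constants $C,\kappa>0$, the problem is hard with $N^{d-\kappa}$ samples for some $G=\frac1q\mathbb Z/\mathbb Z$ and some $\chi$ supported on $[-N^{-C},N^{-C}]$. Here $q\ge N^C$ is polynomially bounded and efficiently computable.

Sparse LWE was introduced in [16]. The version with all-ones coefficients is called binary sparse LWE in [5], which also gives low-degree evidence for this sample threshold. Attacks are studied in [2, 16], and we know of none that contradicts Assumption 1. It is an average-case conjecture, and it is not known to follow from worst-case lattice problems. We use it only with $C=23d$.

**Assumption 2 (Sparse LPN).** Let $d=2$ and $G=\mathbb Z_2$. For some $\beta\in(0,1)$ and some noise rate at most $N^{-\beta}$, the problem is hard with $N^{1+\beta}$ samples.

Assumptions of this kind have a long history in cryptography [3, 4]. Any positive $\beta$ is enough for us.

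### 4.2 A Chain of Corrections

Draw independent keys $\theta^1,\dots,\theta^r$. To generate a *record*, draw a uniform sign $\mu$, a uniform index $i$, and independent errors $e_t\sim\chi$. For each layer $t\le r$, put

$$
u_t=\sum_{j\le d}\theta^t_{j,i_j},\qquad
u'_t=\sum_{j>d}\theta^t_{j,i_j},\qquad
c_t=u_t+u'_t+e_t+\Delta_t. \tag{2}
$$

The shift $\Delta_t\in G$ may be any efficiently computable function of $\mu,u_1,\dots,u_{t-1}$. The record is $(i,c_1,\dots,c_r)$, and $\mu$ is its sign. A *pool* consists of $m$ records generated independently with the same keys.

A short trigonometric polynomial in $u_t$ is a low-rank interaction among $d$ players. The same is true for $c_t-u'_t$, once $c_t$ is written into the identities of the players. We place these two interactions on opposing teams.

If $\Delta_t=0$, they cancel up to noise. Otherwise their difference behaves like a fair bet. Since $\Delta_t$ can depend on earlier layers, we can keep betting until the total reaches $\mu$, as in the gambler's doubling strategy. An efficient observer cannot see which bets were placed.

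**Lemma 1 (The signs are hidden).** Suppose the problem of Section 4.1 is hard with $m_0\le\mathrm{poly}(N)$ samples, and $r^2m=o(m_0)$. Then no polynomial-time algorithm, given a pool and its first $m-1$ signs, predicts the last sign with probability at least $0.505$ for all large $N$.

Now fix an efficient map from records to games on $n=\mathrm{poly}(N)$ players. It may use fresh randomness for each record. A model *explains* a pool within $\tau<1$ if $|z_g-\mu_g|\le\tau$ for every game $g$ in the pool. Such a model, together with the uniform distribution on the pool, is a *pool instance*.

**Lemma 2 (From pools to learners).** In the setting of Lemma 1, suppose that with probability $1-o(1)$ some model in a class $\mathcal C$ explains the pool within $\tau$. Let $T=o(m)$. Suppose either that $\tau=0$, or that the outcome rule is stable and $T\tau=o(1)$. Then no efficient learner succeeds from $T$ games on the pool instances with models in $\mathcal C$, even if it is given $\mathcal D$.

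## 5 Sample Complexity Analysis: How Many Games Does an Efficient Learner Need?

We begin with two standard upper bounds. All proofs are in Section 7.

**Proposition 1.** Fix $d$ and suppose that noise-free wins and losses are observed. On every instance, accuracy $0.99$ can be reached from $O(nk)$ games with unlimited computation, and from $O(n^d)$ games in polynomial time.

### 5.1 Interactions of Any Order

**Theorem 1 (Linearization is nearly optimal).** Fix $d\ge2$, $\epsilon\in(0,1)$ and a stable outcome rule, and suppose Assumption 1 holds for this $d$. There is a constant $L_0=L_0(d,\epsilon)$ such that no efficient learner succeeds from $n^{d-\epsilon}$ games on either of these families:

1. team size $L_0$ and rank at most $n^\epsilon$;
2. team size and rank at most $L_0\log n$.

This remains true if the learner is given $\mathcal D$, all parameters have magnitude at most $n^{21d}$, and every game in the support of $\mathcal D$ satisfies $\big||z|-1\big|\le1/n$.

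In the second family with noise-free outcomes, $O(n\log n)$ games contain enough information. An efficient learner nevertheless needs almost $n^d$. The hardness does not come from near-ties, since every score difference is essentially $\pm1$.

The construction also applies to polynomial networks, whose learning by linearization is discussed in [21].

**Corollary 1.** Fix $d\ge2$ and $\epsilon\in(0,1)$, and suppose Assumption 1 holds for this $d$. For some $k=O(\log n)$, no efficient learner predicts the signs of networks $\sum_{j\le k}\alpha_j\langle a_j,x\rangle^d$ with accuracy $0.51$ from $n^{d-\epsilon}$ noise-free sign examples under every distribution on $\{0,1\}^n$.

### 5.2 Doubles

Two-player teams are the smallest that have interactions. For these we obtain a weaker exponent from a more established assumption.

**Theorem 2.** Suppose Assumption 2 holds with exponent $\beta$. For $d=L=2$ and some rank $k=O(\log n)$, no efficient learner succeeds from $n^{1+\beta/3}$ games. This remains true if the learner is given $\mathcal D$, every score difference is exactly $\pm1$, and score differences are observed without error.

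### 5.3 A Simple Matchmaker

Take four groups of $N$ players, so $n=4N$. Give each player an independent uniform angle $\theta_a$ and the vector $v_a=\sqrt W(\cos\theta_a,\sin\theta_a)$.

A game uses one player $a_j$ from each group, with $I^+=\{a_1,a_2\}$ and $I^-=\{a_3,a_4\}$. Write $u=\theta_{a_1}-\theta_{a_2}$ and $u'=\theta_{a_3}-\theta_{a_4}$. Then

$$z=W(\cos u-\cos u').$$

The matchmaker admits a game when $u$ and $u'$ are within $1/W$ on the circle. This guarantees $|z|\le1$. The outcome $o\in\{\pm1\}$ has the Bradley–Terry probability $(1+o\tanh(z/2))/2$.

Under $\mathbb P$, each admissible game is played an independent $\mathrm{Poisson}(\pi WT/N^4)$ number of times. The expected total is $T$. Under $\mathbb Q$, there are $\mathrm{Poisson}(T)$ uniformly random games with fair-coin outcomes. The data are the counts of the game–outcome pairs. We compare the two laws in the low-degree framework [19].

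**Theorem 3.** Let $1\le W\le N^{1/3}$, $1\le D\le N^{1/3}$ and $TD=o(NW^2)$. Uniformly over polynomials $p$ of degree at most $D$ in the counts,

$$
|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}p}.
$$

Up to the factor $D$, this reaches the max-norm sample size $O(nW^2)$, which is $O(n^{5/3})$ at the top of the range. Theorem 3 is unconditional, but it covers only low-degree tests.

## 6 Conclusions

Under Assumption 1, a latent factor model does not improve the worst-case sample exponent of efficient learning from group comparisons. Polynomial-time guarantees that save a power of $n$ over linearization must use something more, such as a norm bound or a restriction on matchmaking.

Our tight bound needs a rank that grows with $n$ and a team size that depends on $\epsilon$. We do not determine the exponent for constant rank or for doubles.

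## 7 Appendix: Proofs

Throughout, $N$ is sufficiently large. Implied constants may depend on $d$, $\epsilon$, $\beta$ and the outcome rule.

### 7.1 Proof of Lemma 1

Let $H_t$ be the experiment in which, in every record, $c_1,\dots,c_t$ follow (2) and the remaining entries are independent and uniform. Let $p_t$ be the success probability of the predictor in $H_t$. In $H_0$ the records are independent of the signs, so $p_0=1/2$. Suppose that $p_r\ge0.505$.

Given a batch of $m$ challenge samples $(i,y)$, proceed as follows.

1. Draw a uniform key $\tilde\theta$ and add $\tilde\theta(i)$ to each $y$.
2. Draw $t$ uniformly from $[r]$, draw the keys $\theta^1,\dots,\theta^{t-1}$, and draw a sign for each sample.
3. For each sample, generate $c_1,\dots,c_{t-1}$ by (2), set $c_t=y+\Delta_t$, and draw the later entries uniformly.
4. Run the predictor, and let $X$ indicate whether it is correct.

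Step 3 is possible because $\Delta_t$ depends only on the sign and on earlier layers. Planted samples produce $H_t$, and null samples produce $H_{t-1}$.

Let $X'$ be the result of an independent run on null samples that we generate ourselves. Then $\mathbb E(X-X')=0$ in the null case. In the planted case,

$$\mathbb E(X-X')=\frac{p_r-p_0}{r}\ge\frac{0.005}{r}.$$

By step 1, disjoint batches give independent trials. By Chebyshev's inequality, $O(r^2)$ trials distinguish the two cases with advantage $1/2$. They use $O(r^2m)\le m_0$ samples, a contradiction. ∎

### 7.2 Proof of Lemma 2

Suppose a learner succeeds. Consider the following experiment. Generate a pool and give the learner its sorted list of games, which specifies $\mathcal D$. Draw $T$ training indices and one test index independently and uniformly from $[m]$. For each training index $g$, draw the outcome from $Q_{\mu_g}$.

If a model in $\mathcal C$ explains the pool, then $\operatorname{sgn}z_g=\mu_g$ for every $g$. Moreover, the training data are within $O(T\tau)$ in total variation of data from that pool instance. Hence the learner predicts the test sign with probability at least $0.51-o(1)$.

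The records are exchangeable, so this probability is unchanged if the test index is fixed to be $m$. With probability at least $1-T/m$, no training index equals $m$. In that case the experiment can be run without $\mu_m$. We therefore predict $\mu_m$ with probability at least $0.51-o(1)$, contradicting Lemma 1. ∎

### 7.3 Proof of Proposition 1

Let a class have VC dimension $V$. With probability $0.995$, every member consistent with $O(V)$ noise-free examples has error at most $0.005$ [9].

A class defined by one polynomial inequality of fixed degree in $p$ real parameters has VC dimension $O(p)$ [13]. Taking $p=n(k+1)$ gives the first claim.

For the second claim, give every player and every $d$-set a free coefficient. The winner is then determined by a halfspace in dimension $n+\binom nd$. Linear programming finds a consistent halfspace in polynomial time. ∎

### 7.4 Proof of Theorem 1

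Set

$$
\gamma=\frac{\epsilon}{6d},\quad \Lambda=N^d,\quad \delta=\Lambda^{-20},\quad \sigma=\Lambda^{-23},\quad
B=\lceil N^\gamma\rceil,\quad J=\lceil50d/\gamma\rceil .
$$

Apply Assumption 1 with $C=23d$ and $\kappa=\epsilon/4$. Then $|e_t|\le\sigma$ and $1/q\le\sigma$.

Let $\ell=\lfloor N^{\gamma/4}\rfloor$ for the first family and $\ell=4096$ for the second. Let $r$ be the least integer with $\ell^r\ge\Lambda^8$. Thus $r=O(1)$ in the first case and $r=O(\log N)$ in the second. In both cases, $\ell\ge4096$ and $2\pi\ell\le\sqrt B\le\Lambda$.

**Step 1: a periodic function whose slope is usually close to one.** On $\mathbb R/\mathbb Z$, let

$$
\Phi(u)=\frac1\ell\left(\frac{\sin\pi\ell u}{\sin\pi u}\right)^2
=1+2\sum_{h=1}^{\ell-1}\Big(1-\frac h\ell\Big)\cos2\pi hu
$$

be the Fejér kernel, and put

$$
F(u)=u-\int_0^u\Phi=-\sum_{h=1}^{\ell-1}\Big(1-\frac h\ell\Big)\frac{\sin2\pi hu}{\pi h}.
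$$

The first expression gives $F'=1-\Phi$ and $|F|\le1$. Differentiating the second term by term, we obtain

$$
\|F^{(\alpha)}\|_\infty\le(2\pi\ell)^\alpha\qquad\text{for all }\alpha\ge0. \tag{3}
$$

For $|u|\le1/2$ we have $0\le\Phi(u)\le\min\{\ell,1/(4\ell u^2)\}$. So for $u$ uniform on $G$,

$$
\mathbb E\,\Phi(u)^{1/3}
\le\frac{\ell^{1/3}}q+\frac{2}{(4\ell)^{1/3}}\int_0^{1/2}x^{-2/3}dx
\le4\ell^{-1/3}\le\ell^{-1/6}. \tag{4}
$$

**Step 2: the shifts.** Define the residuals

$$R_0=\mu,\qquad R_t=R_{t-1}\Phi(u_t).$$

Let $\Delta_t\in G$ be within $\sigma$ of $\delta R_{t-1}$, chosen by a fixed polynomial-time rounding procedure. It depends only on $\mu,u_1,\dots,u_{t-1}$, as (2) requires.

Within one record, $u_1,\dots,u_r$ are independent and uniform, because the keys are. By (4) and Markov's inequality,

$$
\Pr\big(|R_r|>\Lambda^{-1}\big)\le\Lambda^{1/3}\ell^{-r/6}\le\Lambda^{-1}. \tag{5}
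$$

Define

$$P_t=\delta^{-1}\big[F(c_t-u'_t)-F(u_t)\big].$$

By (2), $c_t-u'_t=u_t+x$ modulo one, where $|x-\delta R_{t-1}|\le2\sigma$. Since $|R_{t-1}|\le\ell^{r-1}\le\Lambda^8$, we have $|x|\le2\Lambda^{-12}$. Taylor's theorem and (3) give

$$
|P_t-R_{t-1}F'(u_t)|\le\frac{2\sigma\Lambda}{\delta}+\frac{\Lambda^2x^2}{2\delta}\le4\Lambda^{-2}.
$$

Now $R_{t-1}F'(u_t)=R_{t-1}-R_t$, so the sum over layers telescopes:

$$
\Big|\sum_{t=1}^rP_t-\mu\Big|\le|R_r|+4r\Lambda^{-2}. \tag{6}
$$

**Step 3: splitting $c_t$ into digits.** The number $c_t$ takes too many values to be part of one player's identity. We spread it over a constant number of players.

Write $c_t=(\bar c_t+\rho_t)/B$, with $\bar c_t\in\{0,\dots,B-1\}$ and $0\le\rho_t<1$. For $0\le\alpha<J$, truncate the base-$B$ expansion of $\rho_t^\alpha/\alpha!\in[0,1]$. This gives digits $b_{t\alpha p}\in\{0,\dots,B-1\}$ with

$$\Big|\frac{\rho_t^\alpha}{\alpha!}-\sum_{p=0}^{J-1}b_{t\alpha p}B^{-p}\Big|\le B^{1-J}.$$

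These digits are efficiently computable from the record. By (3), $B^{-\alpha}\|F^{(\alpha)}\|_\infty\le B^{-\alpha/2}$. Taylor expansion at $\bar c_t/B-u'_t$ therefore gives

$$
\Big|F(c_t-u'_t)-\sum_{\alpha,p=0}^{J-1}b_{t\alpha p}B^{-p-\alpha}F^{(\alpha)}(\bar c_t/B-u'_t)\Big|
\le B^{-J/2}+JB^{1-J}\le\Lambda^{-22}. \tag{7}
$$

**Step 4: players and teams.** Each team is divided into *slots* of $d$ positions. Every position has its own set of players, and these sets are disjoint.

Team $I^-$ has one slot for each $t$. The players for each position are named by $[N]$, and the record selects player $i_j$ for position $j$. The value of this slot is

$$\delta^{-1}F(u_t).$$

Team $I^+$ has one slot for each $(t,\alpha,p)$. The players for its first position are named by $[N]\times\{0,\dots,B-1\}^2$, and the record selects $(i_{d+1},\bar c_t,b_{t\alpha p})$. For $j\ge2$, the players are named by $[N]$ and the record selects $i_{d+j}$. The value of this slot is

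$$\delta^{-1}b_{t\alpha p}B^{-p-\alpha}F^{(\alpha)}(\bar c_t/B-u'_t).$$

This map from records to games is efficient and does not use the keys.

Now fix the keys. Each slot value is a combination of fewer than $\ell$ sines or cosines of a sum of $d$ angles. The $j$th angle depends only on the player in position $j$, and the coefficient depends only on the player in the first position. By the addition formulas, the slot value is a sum of at most $2^d\ell$ products with one real factor per position.

Give each product its own latent coordinate. In this coordinate, the players of the slot hold their factors and all other players hold zero. A team that contains the slot has exactly one player in each of its $d$ positions. So in (1) the coordinate contributes exactly its product, and each team's score is the sum of its slot values.

Pad the teams to a common size with fixed players whose vectors are zero. The team size is $O(r)$, and it can be made a fixed constant for the first family. The rank is $O(r\ell)$. The number of players is $O(rNB^2)$, and we pad it to

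$$n=\lceil N^{1+3\gamma}\rceil.$$

All parameters have magnitude at most $B/\delta\le n^{21d}$. The model thus belongs to the required family.

**Step 5: conclusion.** By (6) and (7), every game satisfies

$$|z-\mu|\le|R_r|+5r\Lambda^{-2}.$$

Take $m=\lfloor N^{d-\epsilon/2}\rfloor$. By (5) and a union bound, with probability at least $1-m/\Lambda=1-o(1)$ the model explains the whole pool within $\tau=2/\Lambda\le1/n$.

We have $r^2m=o(N^{d-\epsilon/4})$. Also,

$$(1+3\gamma)(d-\epsilon)=d-\epsilon/2-3\gamma\epsilon,$$

so $T\le n^{d-\epsilon}$ implies $T=o(m)$ and $T\tau=o(1)$. Lemma 2, applied to the class of models constructed in Step 4, completes the proof. ∎

### 7.5 Proof of Corollary 1

Use the second family of Section 7.4, and let $x\in\{0,1\}^n$ indicate the players in a game. Each position is filled by exactly one player. Hence each latent coordinate contributes to $z$, up to sign, a product of $d$ linear forms in $x$. The identity

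$$
y_1\cdots y_d=\frac1{2^dd!}\sum_{\xi\in\{\pm1\}^d}\xi_1\cdots\xi_d\Big(\sum_j\xi_jy_j\Big)^d
$$

expresses $z$ as a network with $O(\log n)$ units. A learner for these networks would succeed on the pool instances of Section 7.4, which Step 5 rules out. ∎

### 7.6 Proof of Theorem 2

Write $G$ multiplicatively as $\{\pm1\}$. Set

$$
r=2\Big\lceil\frac\beta2\log_2N\Big\rceil,\qquad n_0=2^{r/2}N,\qquad n=4n_0,\qquad
m=\Big\lfloor\frac{N^{1+\beta}}{\log^3N}\Big\rfloor .
$$

**Step 1: doubling.** Let $\Delta_t=-1$ if $u_1=\dots=u_{t-1}=-\mu$, and $\Delta_t=1$ otherwise. In particular, $\Delta_1=-1$. Define

$$
P=\sum_{t=1}^r2^{t-2}(u_t-c_tu'_t)=\sum_{t=1}^r2^{t-2}u_t(1-e_t\Delta_t).
$$

Call a record *good* if every $e_t=1$ and some $u_t=\mu$. Call it *bad* otherwise. If $t$ is the first layer of a good record with $u_t=\mu$, then

$$P=\mu\Big(2^{t-1}-\sum_{j<t}2^{j-1}\Big)=\mu.$$

**Step 2: the games.** There are four groups of players, each named by $[N]\times\{\pm1\}^{r/2}$. From group $j$, the record selects a player with first component $i_j$. The second component is a *tag*, chosen as follows:

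- in groups 1 and 2, the tags are fresh and uniform;
- in group 3, the tag is the first half of $(c_1,\dots,c_r)$;
- in group 4, the tag is the second half.

The first two players form $I^+$ and the other two form $I^-$.

Give a player of group $j$ with first component $i$ the value $\theta^t_{j,i}$ in latent coordinate $t$. Multiply it by $2^{t-2}$ in groups 1 and 3. In groups 3 and 4, also multiply it by $c_t$ if the player's tag contains that entry. This model has rank at most $r$ and gives $z=P$. It remains to repair the bad games.

**Step 3: bad games are scattered.** We have $N2^{-r}\ge N^{1-\beta}/4$. By Chernoff's bound, with probability $1-o(1)$ every pattern in $\{\pm1\}^r$ occurs at most $2N2^{-r}$ times among the vectors $(\theta^t_{j,i})_{t\le r}$, $i\in[N]$, for both $j=1$ and $j=2$. Fix such keys. The games are now independent.

Let $x_g,y_g$ be the two players of $I^+$ in game $g$. They are independent and uniform in their groups. Given $\mu_g$ and either one of these players, the event that all $u_t=-\mu_g$ prescribes the pattern of the other. So, conditional on either player, a game is bad with probability at most

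$$2^{1-r}+rN^{-\beta}\le\eta:=(r+2)N^{-\beta}.$$

Put $\lambda=m/n_0$. Then $\lambda/\log N\to\infty$ and $\eta\lambda^2\to0$. For a player $x$ in group 1 or 2, let $\Gamma(x)$ be the set of its teammates in the pool. With probability $1-o(1)$, the following hold.

- **(a)** No bad game has the same pair $(x_g,y_g)$ as another game.
- **(b)** For every such $x$, only $O(\log N)$ bad games contain a member of $\Gamma(x)$.

For (a), the expected number of violations is at most $\eta m^2/n_0^2=\eta\lambda^2=o(1)$.

For (b), Chernoff's bound shows that with probability $1-o(1)$ every such $x$ plays at most $2\lambda$ games. The number of bad games containing $x$ is binomial with mean at most $\eta\lambda\le1$.

Now fix $x$, condition on the games containing it, and suppose there are at most $2\lambda$ of them. The other games remain independent. Each is bad and meets $\Gamma(x)$ with probability at most

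$$\frac{2\lambda\eta/n_0}{1-1/n_0}.$$

Their number is therefore binomial with mean at most $4\eta\lambda^2\le1$. A binomial variable of mean at most one reaches $j$ with probability at most $1/j!$. Taking $j=\lceil\log N\rceil$ and a union bound over $x$ proves (b).

**Step 4: repair.** Say that distinct bad games $g,g'$ *conflict* if $y_{g'}\in\Gamma(x_g)$ or $x_{g'}\in\Gamma(y_g)$. This relation is symmetric, and it includes the case where $x_g=x_{g'}$ or $y_g=y_{g'}$. By (b), the conflict graph has a proper coloring with $O(\log N)$ colors.

Add one latent coordinate for each color. For every game $g$ of that color, give $x_g$ the value $\mu_g-P_g$ and give $y_g$ the value $1$. Give all other players zero.

Suppose this coordinate affects a pool game $h$. Then $x_h=x_g$ and $y_h=y_{g'}$ for some games $g,g'$ of that color. Since $y_{g'}\in\Gamma(x_g)$, we must have $g=g'$. By (a), $h=g$. The new coordinates thus correct each bad game and change no other pool game.

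With probability $1-o(1)$, a model of rank $O(\log n)$ now explains the pool with $\tau=0$. Finally, $r^2m=o(N^{1+\beta})$, and $n^{1+\beta/3}=o(m)$ because $(1+\beta/2)(1+\beta/3)<1+\beta$. Lemma 2 completes the proof. ∎

### 7.7 Proof of Theorem 3

In this proof $C$ denotes an absolute constant that may change from line to line. Let $A$ indicate that a game is admissible, and put

$$f_o(u,u')=\pi WA\,\big(1+o\tanh(z/2)\big),\qquad \lambda=\frac{T}{2N^4}.$$

Under $\mathbb Q$, the counts are independent $\mathrm{Poisson}(\lambda)$. Under $\mathbb P$, given the angles, they are independent $\mathrm{Poisson}(\lambda f_o)$.

**Step 1: an overlap formula.** The degree-$j$ orthonormal Charlier polynomial for $\mathrm{Poisson}(\lambda)$ has mean $\lambda^{j/2}(f-1)^j/\sqrt{j!}$ under $\mathrm{Poisson}(\lambda f)$. Expand $p$ in products of these polynomials. Cauchy–Schwarz and the multinomial theorem give

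$$
(\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p)^2\le\operatorname{Var}_{\mathbb Q}p\cdot\sum_{t=1}^D\frac{T^t}{t!}\,\mathbb E\,U^t. \tag{8}
$$

Here $U$ is the average, over all $N^4$ games, of

$$H=\frac12\sum_{o=\pm1}\big(f_o(u,u')-1\big)\big(f_o(\tilde u,\tilde u')-1\big),$$

and tildes refer to an independent copy of all the angles.

**Step 2: one team says little about the outcome.** For $x$ uniform on $[-1/W,1/W]$, let

$$\phi(u)=\mathbb E_x\tanh\Big(\frac W2\big(\cos u-\cos(u+x)\big)\Big).$$

Then $\mathbb E_{u'}f_o=1+o\phi(u)$ and $\mathbb E_uf_o=1-o\phi(u')$. Averaging both identities shows that $\mathbb E\phi=0$.

The argument of $\tanh$ is within $1/(4W)$ of $(Wx\sin u)/2$, which is odd in $x$. Since $\tanh$ is odd and 1-Lipschitz, $|\phi|\le1/(4W)$.

Write $H=H_0+H_1+H_2$, where

$$H_1=\phi(u)\phi(\tilde u),\qquad H_2=\phi(u')\phi(\tilde u').$$

Averaging over both angles of a single player of $I^+$ makes $(u,\tilde u)$ uniform, and similarly for $I^-$. Hence each of $H_0,H_1,H_2$ averages to zero over any one player on whom it depends. We treat $H_0$ as a function of four players, and $H_1,H_2$ as functions of two.

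**Step 3: moments.** Let $K$ be such a function of $j$ players, and let a bar denote the average over all choices of these players. Symmetrize in each of the $j$ groups in turn, losing a factor of two each time. Then apply Bonami's inequality, which bounds the $L^t$ norm of a degree-$j$ polynomial in independent signs by $t^{j/2}$ times its $L^2$ norm. This gives

$$
\|\overline K\|_t\le(4t/N)^{j/2}\,\big\|\overline{K^2}\big\|_t^{1/2}. \tag{9}
$$

In particular, $\|\overline{H_1}\|_t+\|\overline{H_2}\|_t\le Ct/(NW^2)$.

Next, $H_0^2\le C(W^4A\tilde A+W^2)$. Cyclic shifts partition the $N^4$ games into sets of $N$ games with no player in common. So $\overline{A\tilde A}$ is an average of variables distributed as $\mathrm{Bin}(N,(\pi W)^{-2})/N$. A binomial variable of mean $M$ has $L^t$ norm at most $M+t$. Since $t\le D\le N/W^2$, it follows that $\|\overline{A\tilde A}\|_t\le2/W^2$.

By (9), $\|\overline{H_0}\|_t\le Ct^2W/N^2$. Using $W^3\le N$, we obtain

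$$\|U\|_t\le\frac{Ct}{NW^2}+\frac{Ct^2W}{N^2}\le\frac{CtD}{NW^2}.$$

Since $t!\ge(t/e)^t$, the sum in (8) is at most

$$\sum_{t\ge1}\Big(\frac{CTD}{NW^2}\Big)^t=o(1).\qquad∎$$
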